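# Restarted Dichotomic Search: When the Two Logarithms Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dichotomic search over $n+1$ objective values with a randomized feasibility solver whose runs are independent and whose runtime distributions are unknown. Suppose that, with ideally tuned restarts, trials cost at most $\ell$ on one side of the optimum and at most $c\ell$ on the other. If runtimes grow stochastically towards the optimum, we show that the best achievable expected cost is $\Theta(c\ell\log(2c\ell)+\ell\log(n+1))$. Thus the overheads of restarting and of bisection add. If only the tuned costs are monotone, the two overheads must multiply in the worst case. More generally, we determine up to a constant factor all guarantees that a protocol can give in terms of one runtime quantile for each side of the optimum.

## 1 Introduction

A black-box feasibility solver is commonly wrapped in two loops. The outer loop is a dichotomic search, which turns the solver into an optimizer by trying about $\log n$ bounds on the objective. The inner loop restarts the solver under a sequence of fail-limits, as a protection against heavy-tailed runtimes [4]. If a trial costs $\ell$ under the best fail-limit, then not knowing this limit raises the worst-case cost to order $\ell\log\ell$ [5]. Nesting the loops gives order $\ell\log\ell\log n$.

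Sellmann and Kadioglu [7] analyze the outer loop when negative trials are $c$ times as expensive as positive ones and every trial runs to completion. Streeter and Smith [8] allow trials to be interrupted, and lose a factor $O(\log n)$ when runtimes are deterministic and grow towards the optimum. However, the algorithm that Sellmann and Kadioglu finally propose, Skewed Restarted Search, fits neither model. It runs a randomized solver and varies the bound and the fail-limit together. They evaluate it experimentally. We ask what such a coupling can achieve in principle: *must the search for a good fail-limit be paid for again at every level of the search for the optimum?*

Take $2^{20}$ objective values and $\ell=2^{20}$. There are 20 levels of bisection and 21 relevant fail-limits $1,2,4,\dots,2^{20}$, so the nested search examines 420 combinations. We would like an effort proportional to $20+21$. It does not suffice to learn a fail-limit at a loose bound and keep it, because each limit may be effective down to a different objective value. Moreover, a time-out does not tell us whether the bound was infeasible, the limit was unsuitable, or the run was unlucky.

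In this paper, we show that an additive effort is achievable when the runtime distributions are stochastically ordered on each side of the optimum. Under this assumption, when $n$ is at most polynomial in $c\ell$, we can find and prove the optimum within a constant factor of the worst-case cost of universal restarts on the hardest trial alone. The construction applies to any restart strategy, and we prove matching lower bounds. Our results are asymptotic. The constants are large, and we report no experiments.

Throughout, $n\ge1$, $\log$ denotes the binary logarithm, and $h:=\lceil\log(n+1)\rceil$.

## 2 Binary Search with Unreliable Testers

We first isolate the combinatorial problem. Later, a tester will be a batch of solver runs.

**Definition 1.** *We are given an integer upper bound $0\le u\le n$ and $m$ testers. A test of a tester at a point $x\in\{0,\dots,u-1\}$ either succeeds, which sets $u\leftarrow x$, or fails. By convention, a test at $-1$ always fails. A tester is* reliable for $k$ *if each of its tests at a point $x\ge k$ fails with probability at most $\varepsilon:=1/400$, conditional on all earlier events.*

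We want to reach $u\le k$ without knowing $k$ or the reliable tester. Nothing is assumed about the other testers.

If every tester succeeds exactly from some threshold upwards, this is the problem of finding the least of $m$ numbers by threshold queries. Gao, Guibas, Kirkpatrick, Laaser, and Saxe [3] showed that its complexity is $\Theta(m+\log n)$. From that error-free problem we take the idea that all candidates share one bisection. From noisy binary search [2] we take the idea of rechecking earlier decisions. We cannot simply repeat tests until all errors become unlikely, as this would cost a factor that grows with $n$. Algorithm 1 instead keeps a stack of points that are believed to be out of reach, and it dismisses testers whose beliefs are refuted too often.

> **Algorithm 1: Audited Search**
>
> Keep a stack with a permanent bottom entry $-1$. Its other entries are called *marks*, and $top$ is the value of the top entry. Whenever $u$ or the stack changes, remove all marks of value at least $u-1$. Each removal is a *strike* against the tester that pushed the mark. Initially all testers are active. Stop as soon as $u=0$ or no tester is active.
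>
> In round $r=1,2,\dots$:
>
> 1. Each active tester takes one *turn*:
>    - (a) *Audit.* Test at the current value of $top$ repeatedly, until the failures in this audit outnumber its successes.
>    - (b) *Bisect.* Set $z\leftarrow top$ and $x\leftarrow\lfloor(z+u)/2\rfloor$. Test at $x$. On success push the mark $z$, and on failure push the mark $x$.
> 2. Deactivate every tester that has more than $r/4$ strikes in total.

While $u>0$ we have $top\le u-2$, so $z<x<u$ in step (b). In particular, the stack is nondecreasing from bottom to top.

**Lemma 1.** *After each turn, the stack holds fewer than $h$ marks. The first $N$ turns use at most $4N$ tests.*

*Proof.* Define the gap of a mark as $u$ minus its value at the moment it is pushed, and give the bottom entry the gap $n+1$. Since $u$ never increases, at the start of step (b) the difference $u-z$ is at most the gap of the top entry. The new mark has gap $\lfloor(u-z)/2\rfloor$ or $\lceil(u-z)/2\rceil$. By induction, the $j$-th mark from the bottom has gap at most $\lceil(n+1)/2^j\rceil$. A mark of gap 1 is removed at once, so $j<h$.

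A turn whose audit has $a$ successes uses at most $2a+2$ tests. Each of these successes removes a mark, and $N$ turns push at most $N$ marks. $\square$

It remains to bound the number of turns. The difficulty is that a mark can be removed long after its tester was deactivated, so strikes alone do not limit the wasted work.

**Theorem 1.** *Let $k\ge0$. If some tester is reliable for $k$, then with probability at least $9/10$ Algorithm 1 reaches $u\le k$ within $20m+8h$ tests.*

*Proof.* Fix a reliable tester $i^*$, and call one of its turns *bad* if it pushes a mark of value at least $k$. This can happen in two ways.

The first is that the audit ends with $top\ge k$. Then all tests of the audit were at points at least $k$, and the number of successes minus the number of failures reached $-1$. By the gambler's ruin bound, this has probability at most $\varepsilon/(1-\varepsilon)$. The second is that the test in step (b) fails at a point $x\ge k$. Hence, conditional on the past, a turn is bad with probability at most $3\varepsilon$.

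Let $E$ be the event that, for every $r$, at most $r/4$ of the first $r$ turns of $i^*$ are bad. If $E$ fails, then for some $j\ge1$ at least $j$ of its first $4j$ turns are bad. Therefore
$$\Pr[\neg E]\le\sum_{j\ge1}\binom{4j}{j}(3\varepsilon)^j\le\sum_{j\ge1}(12e\varepsilon)^j<\frac1{10}.$$

Assume $E$, and suppose that $R$ rounds have been completed with $u>k$. Every mark removed so far had value at least $k$. So all strikes against $i^*$ come from bad turns, and $i^*$ is still active.

Let $m_r$ be the number of turns in round $r$, with $m_0:=m$ and $m_r:=0$ for $r>R$. This sequence is nonincreasing. The number of marks pushed is $N=m_1+\dots+m_R$. By Lemma 1, fewer than $h$ of them remain on the stack. Call a removed mark that was pushed in round $r$ *early* if it was removed in round $r$ or $r+1$, and *late* otherwise.

Consider a tester that took $q\ge1$ turns. It had at most $(q-1)/4$ strikes at the end of round $q-1$, and these include all its early marks from rounds up to $q-2$. It thus has at most $(q-1)/4+2$ early marks. Summing over the testers gives
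$$\#\text{early}\le\frac{N+7m}{4}.\tag{1}$$

Now consider a late mark from round $r$. Its value is at least $k$, and it was on the stack throughout round $r+1$. The mark that $i^*$ pushed in round $r+1$ is at least as large, so that turn was bad. By $E$, the $j$-th bad turn occurs in a round $r_j\ge4j$. Since $(m_r)$ is nonincreasing,
$$\#\text{late}\le\sum_j m_{r_j-1}\le\sum_{j\ge1}m_{4j-1}\le\frac14\sum_{r\ge0}m_r=\frac{N+m}{4}.\tag{2}$$

By (1) and (2), $N\le h+N/2+2m$, that is, $N\le4m+2h$. As long as $u>k$, the tester $i^*$ stays active and the algorithm continues. So there is a largest such $R$, and $u\le k$ is reached in round $R+1$, within $5m+2h$ turns. Lemma 1 gives the claim. $\square$

## 3 Restarted Dichotomic Search for Constrained Optimization

We now replace the two fixed trial costs of [7] by arbitrary runtime distributions.

**Definition 2.** *An* instance *consists of an optimum $y\in\{0,\dots,n\}$ and, for every point $x\in\{0,\dots,n-1\}$, a distribution on $[1,\infty]$ with distribution function $F_x$. The point $x$ is* positive *if $x\ge y$, and* negative *otherwise. A* run *at $x$ with fail-limit $t\in[1,\infty]$ draws an independent runtime $\tau$ from $F_x$ and costs $\min\{\tau,t\}$. If $\tau$ is finite and at most $t$, the run* finishes *and reveals whether $x$ is positive.*

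*A* protocol *starts with $l=0$ and $u=n$ and performs runs until $l=u$. A finished run at $x$ sets $u\leftarrow\min\{u,x\}$ if $x$ is positive, and $l\leftarrow\max\{l,x+1\}$ otherwise. The protocol may use randomization and all observed runtimes. Its cost is the total cost of its runs.*

The reflection $x\mapsto n-1-x$, $y\mapsto n-y$ exchanges positive with negative points, and upper with lower bounds.

### 3.1 Restart Strategies

A *restart strategy* $S$ is a possibly random sequence of fail-limits, used in order at one point until a run finishes. We describe its performance by runtime quantiles.

**Definition 3.** *For a pair $\pi=(t,p)$ with $1\le t<\infty$ and $0<p\le1$, let $|\pi|:=t/p$. A point $x$* meets *$\pi$ if $F_x(t)\ge p$. The* two-point law *of $\pi$ has runtime $t$ with probability $p$, and $\infty$ otherwise. We write $W_S(\pi)$ for the expected cost of $S$ under this law.*

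The *difficulty* of a point is $\ell_x:=\inf_t t/F_x(t)$. The best restart strategy for a known $F_x$ has an expected cost $\ell_x^*$ between $\ell_x/2$ and $\ell_x$ (see [5] and [6, Lemma 1]). Luby, Sinclair, and Zuckerman [5] proved that the sequence $U=(1,1,2,1,1,2,4,\dots)$ has expected cost $O(\ell_x^*\log(2\ell_x^*))$ for every distribution. In particular,
$$W_U(\pi)=O\big(|\pi|\log(2|\pi|)\big).\tag{3}$$
Ashur and Har-Peled [1] give other universal strategies, and Scaman [6] reduces the logarithm when $t$ or $1/p$ is small. These results all concern a single distribution. We treat $S$ as a black box, so that each of them carries over to optimization.

Given $S$ and a budget $T\ge1$, we set $B:=T/h$ and build $h$ testers as follows.

1. Draw the sequence $S$ and keep its *$T$-prefix*: the initial part of total length $T$, with the last limit shortened if necessary.
2. Sort these limits as $t_1\ge t_2\ge\cdots$, and replace $t_j$ by $\min\{t_j,B/j\}$.
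3. Lay the resulting limits end to end in this order, starting at 0. For $1\le i\le h$, *block* $i$ consists of the limits whose segments lie within $[(i-1)B,(i+1)B]$.

A test of tester $i$ at $x$ performs 24 runs at $x$ for every limit in block $i$. It succeeds if one of them shows that $x$ is positive. Limits below 1 are always skipped. A test costs at most $48T/h$.

**Lemma 2.** *Let $\pi=(t,p)$ and $T\ge20W_S(\pi)$.*

*(i) At a point that meets $\pi$, some run of the $T$-prefix finishes with probability at least $19/20$.*

*(ii) Suppose also that $T\ge h|\pi|$, that $k\ge y$, and that all points $x\ge k$ meet $\pi$. Then with probability at least $9/10$ over the draw of $S$, one of the $h$ testers is reliable for $k$.*

*Proof.* Let $K$ be the number of limits of size at least $t$ in the $T$-prefix. Under the two-point law, the cost of $S$ exceeds $T$ with probability $\mathbb E[(1-p)^K]$. By Markov's inequality this is at most $1/20$, which implies (i).

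If $K<1/(2p)$, then $(1-p)^K\ge1-Kp>1/2$. So with probability at least $9/10$ we have $K\ge r:=\lceil1/(2p)\rceil$. Assume this. Since $r\le1/p$, we have $B/r\ge t$, and the first $r$ limits are still at least $t$ after step 2.

Consider the $\lceil r/2\rceil$ limits with indices $r/2<j\le r$. Each is at most $B/\lceil r/2\rceil$. They occupy a stretch of $[0,T]$ of length at most $B$, and so they lie in one block. This block has at least $1/(4p)$ limits of size at least $t$. At any $x\ge k$, its tester fails with probability at most
$$(1-p)^{24/(4p)}\le e^{-6}<1/400.\qquad\square$$

### 3.2 The Protocol

The $h$ testers together cost only a constant times one prefix of $S$, and Theorem 1 calls each of them a constant number of times on average. As in [8], we increase the budget geometrically and work on both bounds. We allow a separate strategy $S'$ for proofs of infeasibility.

> **Algorithm 2: The Protocol $P(S,S')$**
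>
> For $T=1,2,4,\dots$, execute the following *phase*. Halt as soon as $l=u$.
>
> - (a) Build $h$ testers from $S$ and $T$. Start Algorithm 1 afresh from the current $u$, and stop it after at most $28h$ tests.
> - (b) Do the same with $S'$ on the reflected instance, to raise $l$.
> - (c) Run a fresh $T$-prefix of $S$ at the point $l$. Then run a fresh $T$-prefix of $S'$ at the point $u-1$.

**Theorem 2.** *The protocol $P(S,S')$ satisfies the following for all pairs $\pi,\pi'$, with absolute constants.*

*(i) If $k\ge y$ and all points $x\ge k$ meet $\pi$, the expected cost until $u\le k$ is*
$$O\big(W_S(\pi)+|\pi|\,h\big).$$
*The reflected statement holds for $l$ and $S'$.*

*(ii) If all positive points meet $\pi$ and all negative points meet $\pi'$, the expected total cost is*
$$O\big(W_S(\pi)+W_{S'}(\pi')+\min\{|\pi|,|\pi'|\}\,h\big).$$

*Proof.* A phase costs at most $2\cdot28h\cdot48T/h+2T=O(T)$. Suppose that every phase with $T\ge T_0\ge1$ achieves some goal with probability at least $3/4$, whatever happened before. Then the expected cost until the goal is achieved is $O(T_0\sum_{j\ge0}2^j4^{-j})=O(T_0)$.

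For (i), let $T_0=20W_S(\pi)+h|\pi|$. By Lemma 2(ii) and Theorem 1 with $m=h$, step (a) reaches $u\le k$ with probability at least $0.81$.

For (ii), suppose that $|\pi|\le|\pi'|$, and let $T_0=20W_S(\pi)+20W_{S'}(\pi')+h|\pi|$. Step (a) reaches $u=y$ with probability at least $0.81$. Unless the protocol halts first, step (c) then runs $S'$ at $y-1$. By Lemma 2(i), this yields $l=y$ with probability at least $0.95$, and $0.81\cdot0.95>3/4$. If $|\pi'|<|\pi|$, use step (b) and the first half of step (c) instead. $\square$

Part (i) is an anytime guarantee: it holds for all targets $k$ at once, even when optimality cannot be proved. In part (ii), the bisection is charged only to the cheaper side, although the protocol does not know which side that is.

## 4 Optimality and the Role of Monotonicity

Algorithm 2 uses its restart strategies in a rigid way, and it ignores the runtimes that it observes. We now show that no other protocol gives better guarantees of this form. Our hard instances use two-point laws, as does the lower bound in [5]. The following lemma converts their runtime into a number of questions.

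**Lemma 3.** *Let $\pi_j=(t_j,p_j)$ be finitely many pairs such that $\sum_{j:\,t_j\le s}p_j\le2s/L$ for all $s\ge0$. Consider instances in which each point $x$ has the two-point law of some $\pi_{J(x)}$. A* question *$(x,j)$ is a* miss *if $J(x)\ne j$. Otherwise it is a* hit, *and it reveals whether $x$ is positive. Any protocol can be simulated by asking questions, without further knowledge of $J$ or $y$, so that finished runs correspond to hits and*
$$\mathbb E[\text{cost}]\ge\frac L2\,\mathbb E[\text{number of questions}].$$

*Proof.* Simulate a run at $x$ by advancing a clock up to the fail-limit. When the clock reaches $t_j$, ask $(x,j)$ with probability $p_j$, and finish the run in case of a hit. This produces the correct law. The expected number of questions equals the expected sum of the $p_j$ over all coins tossed. A run of cost $s$ contributes at most $2s/L$ to this sum. $\square$

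For a protocol $P$, let $\mathrm{cost}_P(\pi,\pi')$ be the supremum of its expected cost over all instances whose positive points meet $\pi$ and whose negative points meet $\pi'$.

**Theorem 3.** *For every $n$ and every protocol $P$, there are restart strategies $S,S'$ such that, for all $\pi,\pi'$,*
$$\mathrm{cost}_P(\pi,\pi')\ge\max\Big\{W_S(\pi),\ W_{S'}(\pi'),\ \tfrac12\min\{|\pi|,|\pi'|\}\log(n+1)\Big\}.$$
*Hence $\mathrm{cost}_{P(S,S')}(\pi,\pi')=O(\mathrm{cost}_P(\pi,\pi'))$ for all $\pi,\pi'$ simultaneously.*

*Proof.* Let $y=n-1$, and let all negative points have runtime exactly 1, so that they meet every $\pi'$. Define $S$ as the sequence of limits that $P$ uses at $n-1$ when none of those runs finishes. If this sequence is finite, extend it arbitrarily. Note that $S$ does not depend on $\pi$ or $\pi'$.

Now give $n-1$ the two-point law of $\pi$. The protocol follows $S$ at this point until a run finishes there, and its cost is infinite if none does. So its expected cost is at least $W_S(\pi)$. Reflection gives $S'$.

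For the third term, give the positive points the two-point law of $\pi$ and the negative points that of $\pi'$, and draw $y$ uniformly. Lemma 3 applies with $L=\min\{|\pi|,|\pi'|\}$. Each question $(x,j)$ can be answered from the single bit that tells whether $x\ge y$. Identifying $y$ requires at least $\log(n+1)$ such bits in expectation. The last claim follows from Theorem 2(ii). $\square$

We return to the question from the introduction. For a randomized solver, the easy–hard–less-hard pattern discussed in [7] can be read in two ways. It may refer to the whole distributions, or only to the difficulties $\ell_x$. The answer depends on which reading holds.

**Definition 4.** *An instance is* monotone *if $F_{x'}\ge F_x$ pointwise whenever $x'\ge x\ge y$ or $x'\le x<y$. For $\ell,c\ge1$, it has* type $(\ell,c)$ *if the positive points have difficulty at most $\ell$ and the negative points have difficulty at most $c\ell$, or vice versa.*

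**Theorem 4.** *On monotone instances of type $(\ell,c)$, the optimal worst-case expected cost is*
$$\Theta\big(c\ell\log(2c\ell)+\ell\,h\big).\tag{4}$$
*On all instances of type $(\ell,c)$, it is*
$$\Theta\big(c\ell\log(2c\ell)+\ell\log(2\ell)\,h\big),\tag{5}$$
*and this remains true if $\ell_x$ must be constant on each side of the optimum. A single protocol that knows only $n$ attains both bounds. The lower bounds hold even for protocols that know $\ell$ and $c$.*

*Proof.* We begin with the upper bounds. In a monotone instance with $y<n$, choose $t$ such that $\pi=(t,F_y(t))$ has $|\pi|\le2\ell_y$. All positive points meet $\pi$. Choose $\pi'$ likewise at $y-1$, and use the pair $(1,1)$ for an empty side. By Theorem 2(ii) and (3), $P(U,U)$ attains (4).

For (5), regard the solver restarted according to $U$ as a new solver. By [5] and Markov's inequality, for this solver every point of difficulty at most $L$ meets $(CL\log(2L),1/2)$, where $C$ is an absolute constant. The strategy $D=(1,1,2,2,4,4,\dots)$ has $W_D(t,1/2)=O(t)$, because each pair of limits of size at least $t$ fails with probability $1/4$. By Theorem 2(ii), $P(D,D)$ applied to the new solver attains (5). The analysis of a phase does not depend on the current bounds, so alternating the phases of the two protocols attains both (4) and (5).

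We turn to the lower bounds. For $L\ge1$, let $M=\lfloor\log L\rfloor+1$ and
$$\pi_j=(2^j,\,2^j/L),\qquad 0\le j<M.$$
Each of these two-point laws has difficulty $L$, and the pairs satisfy the hypothesis of Lemma 3.

First take $L=c\ell$ and $y=1$. Give the point 0 the law of a uniformly random $\pi_j$. Give all other points runtime 1, so that their runs can be simulated without questions. The protocol needs a hit at 0, which takes at least $(M+1)/2$ questions in expectation. Its expected cost is therefore $\Omega(c\ell\log(2c\ell))$.

Next let every point have runtime exactly $\ell$. The last argument in the proof of Theorem 3 gives the bound $\Omega(\ell h)$. Both families are monotone, so (4) follows.

Finally take $L=\ell$. Draw $y$ and all $J(x)\in\{0,\dots,M-1\}$ uniformly and independently. Every point then has difficulty exactly $\ell$. Fix the random choices of the simulation in Lemma 3. We may assume that it asks no question about a point after a hit at that point, since it already knows the answers.

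Consider the executions that end within $Q$ questions and contain $K$ hits. Such an execution is determined by the positions and the answers of its hits, so there are at most $\binom QK2^K$ of them. Each determines $y$ and $K$ of the values $J(x)$, so each has probability at most $M^{-K}/(n+1)$. Hence
$$\Pr[\text{at most }Q\text{ questions}]\le\frac1{n+1}\sum_K\binom QK\Big(\frac2M\Big)^K\le\frac{e^{2Q/M}}{n+1}.$$
For $Q=\lfloor\frac M4\ln(n+1)\rfloor$, this is at most $(n+1)^{-1/2}\le2^{-1/2}$. The expected number of questions is thus at least $(1-2^{-1/2})(Q+1)=\Omega(Mh)$. By Lemma 3, the expected cost is $\Omega(\ell\log(2\ell)\,h)$. Together with the first family, this proves (5). In both families, $\ell_x$ is constant on each side. $\square$

Applying Theorem 2(i) to a nearly optimal pair for $F_k$ gives the anytime version of (4).

**Corollary 1.** *On a monotone instance, for every positive point $k$, the protocol $P(U,U)$ reaches $u\le k$ at expected cost $O\big(\ell_k(\log(2\ell_k)+\log(n+1))\big)$.*

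## 5 Conclusions

We analyzed dichotomic search with a randomized, restartable solver whose runs are independent. Any restart strategy extends to optimization at an additive price for the bisection, provided that the points on each side of the optimum meet a common runtime quantile. Up to a constant factor, this construction yields every achievable guarantee of that form.

When runtimes grow stochastically towards the optimum, the search for a fail-limit is therefore paid for only once, and the bias $c$ does not multiply $\log n$. A monotone curve of tuned costs is not enough for the first of these savings: even when the curve is flat, the two logarithms can multiply. Whether audited search can compete with Skewed Restarted Search in practice remains to be tested.
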